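# Each Stage Costs a Logarithm: Efficient Learning in Tabular Multi-Agent MDPs Whose Optimal Values Factorize over a Graph of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Many cooperative reinforcement learning methods represent the optimal action-value function by a coordination graph. We ask what a polynomial-time learner can achieve when this representation is exact, while the transitions and rewards have no further structure. We consider episodic problems with $S$ enumerated states, $H$ stages and $m$ agents. The number of actions per agent and the induced width of the known graph are bounded. Up to factors polynomial in $m,S,H$ and $\log T$, we obtain expected regret $(C\log S)^{H/3}T^{2/3}$ over $T$ episodes. This improves to $(C\log S)^{H/2}\sqrt T$ if the simple paths of the graph have bounded length. The constant $C$ does not depend on the number of agents. Unless NP = RP, the coefficients $1/3$ and $1/2$ of $H$ are optimal for polynomial-time learners. Under the same assumption the exponent $2/3$ is optimal on chains, even for $H\le\log S/\log\log S$, where unlimited computation achieves $\sqrt T$.

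## 1. Introduction

A team of agents has exponentially many joint actions. A coordination graph writes the value of a joint action as a sum of terms that each involve a few agents, so that *variable elimination (VE)* can find the best one. Bargiacchi et al. (2018) used this structure to make exploration cheap in repeated single-stage problems. They trace their guarantee to the exact factorization of the value function, and name guarantees for multi-agent MDPs as the next goal.

As an example, suppose a wind farm moves between a limited number of operating regimes, and the next regime depends on all turbines in a complicated way. A common approach fits a coordination graph to the optimal action values $Q^*$ of each regime. Even if this model is exactly right, it is unclear that it can be learned. The Bellman backup of the *true* values factorizes, but the backup of an *estimate* need not. In the standard analysis, refitting multiplies the error by about $\sqrt m$ per stage, so the sample bound grows like $m^H$.

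In this paper we determine the cost of a stage for efficient learners. We assume enumerated states, boundedly many actions per agent and bounded induced width. Our algorithm, *multi-agent probing exploration (MAPE)* (Section 4), replaces $m^H$ by $(C\log S)^H$ and needs no simulator. Since $(\log S)^H\le H!\,S$, the degree of the polynomial in $m$ and $S$ no longer depends on the horizon.

We prove the regret bounds below in Section 5 and the lower bounds in Section 6. Factors polynomial in $m,S,H,\log T$ are omitted.

| Coordination graph | Regret in polynomial time | Optimal unless NP = RP |
|---|---|---|
| Bounded path length, e.g., stars | $(C\log S)^{H/2}\sqrt T$ | The coefficient $1/2$ of $H$ |
| Bounded induced width, e.g., chains | $(C\log S)^{H/3}T^{2/3}$ | The coefficient $1/3$ of $H$ and, on chains, the exponent $2/3$ |

Stars and chains both have induced width one, so VE treats them alike. Efficient sequential learning separates them.

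## 2. Related Work

The single-stage problem has also been studied through Thompson sampling (Verstraeten et al., 2020; Jin et al., 2024). For sequential problems, factorized action values underlie sparse cooperative Q-learning (Kok & Vlassis, 2006), value decomposition (Sunehag et al., 2018) and deep coordination graphs (Böhmer et al., 2020). Existing polynomial-time guarantees assume more than we do. Deng et al. (2022) need factored transitions. Tkachuk et al. (2023) need a simulator and linear action values for *every* policy.

Our setting is a case of linear $Q^*$ and $V^*$. There, polynomially many samples suffice if computation is unlimited (Du et al., 2021). With a simulator, least-squares value iteration uses $d^{O(H)}$ samples in dimension $d$ (Weisz et al., 2021). Kane et al. (2022; 2023) proved computational hardness using exponentially many states. We know of no earlier matching bounds on the cost per stage.

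We borrow several techniques:

- Testing average Bellman errors comes from Jiang et al. (2017), and determinant doubling from Abbasi-Yadkori et al. (2011).
- Our rounding step follows the approach of Nemirovski et al. (1999) to concentric ellipsoids.
- Geometrically shrinking signals appear in Weisz et al. (2021). Kane et al. (2022) simulate such an environment without knowing its secret.
- The Fourier decoding in Section 6.2 is standard (Håstad, 2001).
- That costly information leads to $T^{2/3}$ is familiar from partial monitoring (Bartók et al., 2014).

## 3. Background

Logarithms are natural. We assume $T\ge3$ and, by adding unused states, $S\ge16$.

**Definition 1.** *A multi-agent MDP (MMDP) has $S$ states, a start state $s_1$, $H$ stages and joint actions $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$, with $|\mathcal A_i|\le k$. Taking $\mathbf a$ in state $s$ at stage $h$ produces a random team reward in $[0,1]$ and a next state with law $P_h(s,\mathbf a)$. The optimal values are normalized so that $0\le Q_h^*\le1$.*

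We write $V^*_h(s)=\max_{\mathbf a}Q^*_h(s,\mathbf a)$, with $V^*_{H+1}=0$, and define the *gap* $\Delta_h(s,\mathbf a)=V_h^*(s)-Q_h^*(s,\mathbf a)$. By telescoping, the loss of any policy $\pi$ is

$$V_1^*(s_1)-V_1^\pi(s_1)=\mathbb E^\pi\sum_{h=1}^H\Delta_h(s_h,\mathbf a_h).\tag{1}$$

**Definition 2.** *The regret $R_T$ of a learner is its expected total loss over $T$ episodes. The learner is efficient if its expected running time is polynomial in $m,S,H,T$.*

**Definition 3.** *A function on $\mathcal A$ factorizes over a graph on the agents if it is a sum of functions that each depend only on the actions of a clique. An MMDP is factorized over the graph if every $Q_h^*(s,\cdot)$ factorizes over it.*

The learner is centralized and observes states and team rewards. It knows $S,H,T$, the graph, and an elimination order in the following form.

**Definition 4.** *A scheme assigns to each agent $i$ a parent set $\Gamma_i\subseteq\{1,\dots,i-1\}$. Every nonempty clique and every nonempty parent set must be contained in $\Gamma_j\cup\{j\}$, where $j$ is its largest element. The width is $\max_i|\Gamma_i|$. The scheme is closed if $j\in\Gamma_i$ implies $\Gamma_j\subseteq\Gamma_i$.*

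An elimination order $m,\dots,1$ of induced width $w$ gives a scheme of width $w$. If no simple path has more than $w$ edges, there is a *closed* scheme of width at most $w$. To find it, number the agents by depth-first search and let $\Gamma_i$ be the set of all ancestors of $i$.

Fix a scheme of width at most $w$. Every factorized function can be written using one table per agent:
$$f_\theta(\mathbf a)=\sum_i\theta_i(\mathbf a_{\Gamma_i},a_i)=\theta\cdot\phi(\mathbf a).$$
Here $\phi(\mathbf a)\in\{0,1\}^N$ has $m$ ones and $N\le mk^{w+1}$.

We use VE in the following form. For $i=m,\dots,1$, summarize each row $\theta_i(\mathbf b,\cdot)$ by its maximum, or by its average over a given subset of $\mathcal A_i$. Subtract the summary from table $i$ and add it to table $\max\Gamma_i$, or to a constant if $\Gamma_i$ is empty. The result is

$$f_\theta(\mathbf a)=g_0+\sum_i g_i(\mathbf a_{\Gamma_i},a_i),\tag{2}$$

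where every row of every $g_i$ has summary zero.

## 4. Multi-Agent Probing Exploration

MAPE never fits a coordination graph to the backup of an estimate. It treats the next-stage values as further unknowns, which makes the Bellman equation exactly linear.

For each pair $(h,s)$, the unknown is a vector $z=(\theta,v)\in\mathbb R^d$, where $d=N+S$. Its true value is $z^*=(\theta^*,V^*_{h+1})$, with $f_{\theta^*}=Q_h^*(s,\cdot)$. For a transition $(s,\mathbf a,r,s')$ let $X=(\phi(\mathbf a),-e_{s'})$, where $e_{s'}$ is a unit vector. Then

$$\mathbb E[X\cdot z^*-r]=0,\qquad |X\cdot z^*-r|\le2.\tag{3}$$

We use the parameters
$$\Lambda=5(2k)^{w+1},\qquad \kappa=27\Lambda\sqrt{\log S},$$
$$\beta=(m+1)\Lambda\sqrt{2\log(4HST^3)},\qquad B=d+d\log_2(1+T^2).$$
Lemma 1 below lets us choose $\theta^*$ so that $\|z^*\|_\infty\le\Lambda$.

Each pair $(h,s)$ keeps a list of constraints $(x,y)$. The list is *correct* if $|x\cdot z^*-y|\le1$ for all its entries.

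> **Algorithm 1: MAPE**
>
> Start with empty lists. Repeat the following *round* until $T$ episodes have been played.
>
> 1. Set $\hat V_{H+1}=0$ and $U_{H+1}=1/T$. For $h=H,\dots,1$ and all $s$, call Algorithm 2. It returns an estimate $\hat V_h(s)$, an error bound $U_h(s)$, a greedy action, a probing action and a vector $z_{h,s}$.
> 2. Play an episode. Draw $j$ uniformly from $\{1,\dots,H\}$. Use greedy actions before stage $j$ and probing actions from stage $j$ on.
> 3. For each $(h,s)$ probed $n\ge1$ times in this round, sum over these probes to form
> $$x=\frac{\sum X}{\beta\sqrt n},\qquad y=\frac{\sum r}{\beta\sqrt n}.$$
> If $|x\cdot z_{h,s}|\ge\sqrt B$ for some pair, append $(x,y)$ to that pair's list and end the round. Otherwise return to step 2.

The uncertainty at $(h,s)$ is described by the set

$$K=\{z=(\theta,v):\ z^\top Gz\le B,\ \ |v|\le U_{h+1}\},\qquad G=\Lambda^{-2}I+\sum xx^\top.\tag{4}$$

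The sum runs over the list, and inequalities between vectors are coordinatewise. A good probing action is one whose value is nearly as uncertain as possible, so we need to maximize $|f_\theta(\mathbf a)|$ over both $z\in K$ and $\mathbf a$.

### 4.1. Maximizing $|f_\theta(\mathbf a)|$

A *menu* $M$ specifies a nonempty set $M_i(\mathbf b)\subseteq\mathcal A_i$ for each agent $i$ and each configuration $\mathbf b$ of its parents. It allows the joint actions
$$\mathcal A(M)=\{\mathbf a: a_i\in M_i(\mathbf a_{\Gamma_i})\text{ for all }i\}.$$
The *full* menu allows everything. Let $\|f\|_M=\max_{\mathbf a\in\mathcal A(M)}|f(\mathbf a)|$.

Call a table row or entry *live* if some allowed joint action uses it. Apply (2), averaging each row over $M_i(\mathbf b)$. Let $L_M\theta$ be the vector consisting of $g_0$ and the live entries of all $g_i$. The map $L_M$ is linear, and VE computes it in polynomial time.

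**Lemma 1.** *If the menu is full or the scheme is closed, then*
$$\|f_\theta\|_M\le\|L_M\theta\|_1\le\Lambda\|f_\theta\|_M.$$

*Proof.* The first inequality follows from (2).

Let the agents choose in the order $1,\dots,m$. If each chooses uniformly from its menu, the mean of $f_\theta$ is $g_0$. Hence $|g_0|\le\|f_\theta\|_M$.

Now let each agent independently toss a fair coin. On heads it maximizes $g_i$ over its menu, and on tails it chooses uniformly. Every action on its menu then has conditional probability at least $1/(2k)$.

Each live row $(i,\mathbf b)$ is reached with probability at least $(2k)^{-w}$. This is immediate for the full menu. In a closed scheme, $\mathbf b$ determines the menu of every $j\in\Gamma_i$, and that menu contains $b_j$ because the row is live. Therefore
$$2\|f_\theta\|_M\ \ge\ \mathbb Ef_\theta-g_0\ \ge\ \tfrac12(2k)^{-w}\sum_{(i,\mathbf b)\text{ live}}\ \max_{a_i\in M_i(\mathbf b)}g_i(\mathbf b,a_i).$$
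The live entries of a row sum to zero, so their absolute values sum to at most $2k$ times their maximum. Thus $\|L_M\theta\|_1\le(1+4(2k)^{w+1})\|f_\theta\|_M$. ∎

Using the full menu and absorbing $g_0$ into the first table gives the promised bound $\|\theta^*\|_\infty\le\Lambda$.

**Lemma 2.** *Under the hypothesis of Lemma 1, we can find in expected polynomial time $z=(\theta,v)\in K$ and $\mathbf a\in\mathcal A(M)$ such that*

$$\max_{(\theta',v')\in K}\|f_{\theta'}\|_M\le\kappa\,|f_\theta(\mathbf a)|.\tag{5}$$

*Proof.* Regard $L_M$ as acting on $z$, with rows $\ell_1,\ell_2,\dots$. Maximize the concave function $\sum_p(\ell_p^\top\Sigma\ell_p)^{1/2}$ over $\Sigma\succeq0$, subject to
$$\operatorname{tr}(G\Sigma)\le B,\qquad \Sigma_{s's'}\le U_{h+1}(s')^2\quad\text{for all states }s'.$$
Algorithm 2 keeps $U_{h+1}\ge1/(2T)$, so the feasible set is bounded and contains a ball of inverse polynomial radius. The ellipsoid method therefore finds, in polynomial time, a feasible $\Sigma$ whose value $W$ is at least half the optimum.

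For every $z'\in K$ the matrix $z'z'^\top$ is feasible. By Lemma 1, the left side of (5) is thus at most $2W$.

Draw $\zeta\sim\mathcal N(0,\Sigma)$ and let $Y=\|L_M\zeta\|_1$. Then $\mathbb EY=\sqrt{2/\pi}\,W$, and $\mathbb EY^2\le W^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $Y\ge W/3$ with probability at least $1/(2\pi)$.

Put $z=\zeta/\sqrt{20\log S}$. By Markov's inequality, $z$ violates the first constraint in (4) with probability at most $1/20$. By the Gaussian tail bound, it violates one of the others with probability at most $2S^{-9}$.

So with probability at least $1/10$, both $z\in K$ and $Y\ge W/3$. We redraw until these hold. Running VE on $\theta$ and $-\theta$ within the menu then finds $\mathbf a$ with
$$|f_\theta(\mathbf a)|=\|f_\theta\|_M\ge \frac{W}{3\Lambda\sqrt{20\log S}}\ge\frac{2W}\kappa.\qquad∎$$

All thresholds have constant slack, so we ignore rounding to polynomially many bits.

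### 4.2. Backing Up Values

The backup halves a candidate error bound until a probe prevents further progress. Optionally, it also *prunes* actions that are known to be bad.

> **Algorithm 2: Backup at $(h,s)$**
>
> 1. By linear programming, find $\hat z=(\hat\theta,\hat v)$ with $\|\hat z\|_\infty\le\Lambda$, $|\hat v-\hat V_{h+1}|\le U_{h+1}$, and $|x\cdot\hat z-y|\le1$ for all listed $(x,y)$. If none exists, take $\hat z=0$.
> 2. Let $\hat Q=f_{\hat\theta}$. Its maximizer $\hat{\mathbf a}$ is the greedy action, and $\hat V_h(s)$ is $\hat Q(\hat{\mathbf a})$ clipped to $[0,1]$. Using (2) with maxima, write
> $$\hat Q(\mathbf a)=\hat Q(\hat{\mathbf a})-\sum_i\delta_i(\mathbf a_{\Gamma_i},a_i),$$
> where every row of every $\delta_i$ has minimum zero.
> 3. Set $\tau=1$ and let $M$ be the full menu.
> 4. Obtain $(z,\mathbf a)$ from Lemma 2. If $8\kappa|f_\theta(\mathbf a)|\ge\tau$ or $\tau\le1/T$, return $U_h(s)=\tau$, $z_{h,s}=z$ and the probing action $\mathbf a$.
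> 5. Halve $\tau$. If pruning, set $M_i(\mathbf b)=\{a_i:\delta_i(\mathbf b,a_i)\le\tau\}$. Return to step 4.

We prune only when the scheme is closed, so Lemma 2 always applies. The output always satisfies

$$U_h(s)\le8\kappa|f_\theta(\mathbf a)|+1/T.\tag{6}$$

**Lemma 3.** *Suppose all lists are correct. Then for all $(h,s)$ we have $|\hat V_h(s)-V_h^*(s)|\le U_h(s)$, and the greedy action has gap at most $U_h(s)$. With pruning, the probing action has gap at most $(m+1)U_h(s)$.*

*Proof.* We first bound the length of a list, without using correctness. When $x$ is appended,
$$(x\cdot z_{h,s})^2\ge B\ge z_{h,s}^\top Gz_{h,s}.$$
By Cauchy–Schwarz, $x^\top G^{-1}x\ge1$, so $\det G$ at least doubles. A list has at most $T$ entries, each with $\|x\|_2^2\le T/\Lambda^2$. Hence $I\preceq\Lambda^2G\preceq(1+T^2)I$, and

$$\text{each list has at most }d\log_2(1+T^2)=B-d\text{ entries.}\tag{7}$$

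Now use backward induction on $h$. The vector $z^*$ is feasible in step 1, so (7) gives $(z^*-\hat z)/2\in K$.

Let $\mathbf a^*$ be an optimal action. The greedy action is on every menu. Suppose $\mathbf a^*$ is on the current menu and step 4 does not stop. Then (5) gives $|Q_h^*(s,\cdot)-\hat Q|\le\tau/4$ on $\mathcal A(M)$. It follows that $\hat Q(\hat{\mathbf a})-\hat Q(\mathbf a^*)\le\tau/2$, so $\mathbf a^*$ survives step 5.

If $U_h(s)=1$, all claims are trivial. Otherwise, since menus only shrink, $|Q_h^*(s,\cdot)-\hat Q|\le U_h(s)/2$ on the final menu. This menu contains both maximizers, which proves the claim about $\hat V_h(s)$. Every action on it satisfies
$$\Delta_h(s,\mathbf a)\le U_h(s)+\sum_i\delta_i(\mathbf a_{\Gamma_i},a_i).$$
The sum is zero for the greedy action. With pruning, it is at most $mU_h(s)$ for the probing action. ∎

## 5. Regret Bounds for Multi-Stage Settings

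Define
$$\Psi=12(m+1)^2H^4S^2\beta^2B^2\,(192\kappa^2)^H.$$
For fixed $k$ and $w$, this is at most $\operatorname{poly}(m,S,H)\,(C\log S)^H\log^3T$, where $C$ depends only on $k$ and $w$.

**Theorem 1.** *Consider a factorized MMDP with a scheme of width at most $w$.*

*(i) Without pruning, the greedy policies $\hat\pi_t$ held by MAPE in episodes $t=1,\dots,T$ satisfy*
$$\mathbb E\sum_{t=1}^T\mathbb E^{\hat\pi_t}\sum_{h=1}^H\Delta_h(s_h,\mathbf a_h)^2\le\Psi.$$

*(ii) With a closed scheme and pruning, the expected sum of the squared gaps of all actions actually played is at most $\Psi$.*

*For fixed $k$ and $w$, MAPE is efficient in both cases.*

*Proof.* By (7) there are at most $HSB$ rounds. Each makes $O(HS\log T)$ calls to Lemma 2, which proves efficiency.

Within a round, let $\mathbf a$ be the probing action at $(h,s)$ and let $z_{h,s}=(\theta,v)$. Define the residual
$$\xi_h(s)=f_\theta(\mathbf a)-P_h(s,\mathbf a)\cdot v=\mathbb E[X\cdot z_{h,s}].$$
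Since $z_{h,s}\in K$, we have $|X\cdot z_{h,s}|\le(m+1)\Lambda\sqrt B$. In particular, $\xi_h(s)^2\le\beta^2B$.

We first bound the residuals. Given the history at the start of a round, the successive probes at $(h,s)$ can be drawn in advance as an i.i.d. sequence. Apply Hoeffding's inequality to the first $n$ of them, using (3). Take a union bound over at most $T$ rounds, $HS$ pairs and $T$ values of $n$. With probability at least $1-1/T$, every pair $(x,y)$ formed in Algorithm 1 satisfies

$$|x\cdot z^*-y|\le1,\qquad \big|x\cdot z_{h,s}-\sqrt n\,\xi_h(s)/\beta\big|\le\sqrt B.\tag{8}$$

On this event all lists are correct.

Suppose $(h,s)$ is probed $n\ge2$ times in a round. The round did not end after $n-1$ probes, so (8) gives $(n-1)\xi_h(s)^2\le4\beta^2B$. Hence $n\xi_h(s)^2\le8\beta^2B$, which also holds for $n\le1$.

Let $Z_t$ be the sum of $\xi_h(s_h)^2$ over the probing stages of episode $t$. Summing over pairs and rounds gives $\sum_tZ_t\le8(HS\beta B)^2$ on event (8). We always have $\sum_tZ_t\le TH\beta^2B$. Therefore

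$$\mathbb E\sum_tZ_t\le9(HS\beta B)^2.\tag{9}$$

Next we propagate the residuals. From (6) and $|v|\le U_{h+1}$,
$$U_h(s)\le8\kappa\big(P_h(s,\mathbf a)\cdot U_{h+1}+|\xi_h(s)|+1/T\big).$$
Squaring and applying Jensen's inequality gives

$$U_h(s)^2\le192\kappa^2\big(P_h(s,\mathbf a)\cdot U_{h+1}^2+\xi_h(s)^2+T^{-2}\big).\tag{10}$$

Let $\mathbb E_t$ condition on everything before the draw of $j$ in episode $t$. Let $\pi^j$ be the policy that starts probing at stage $j$. Since $j$ is uniform, $\mathbb E^{\pi^j}Z_t\le H\,\mathbb E_tZ_t$. Unrolling (10) shows that, for $h\ge j$,

$$\mathbb E^{\pi^j}U_h(s_h)^2\le H(192\kappa^2)^H\big(\mathbb E_tZ_t+2T^{-2}\big).\tag{11}$$

Under $\hat\pi_t$, and under $\pi^j$ with $j>h$, the state $s_h$ has the same law as under $\pi^h$. So (11) holds at every stage for all these policies.

Sum (11) over $h$ and $t$ and use (9). For both the greedy and the executed policies, the expected sum of $U_h(s_h)^2$ is at most $11H^4S^2\beta^2B^2(192\kappa^2)^H$.

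In episodes that start with correct lists, Lemma 3 bounds each relevant gap by $(m+1)U_h(s_h)$. The other episodes contribute at most $H$ in expectation. This proves both claims. ∎

**Corollary 1.** *If no simple path in the graph has more than $w$ edges, then MAPE with the depth-first scheme and pruning has*
$$R_T\le\min\big\{\sqrt{HT\Psi},\ \Psi/\Delta_{\min}\big\},$$
*where $\Delta_{\min}$ is the smallest positive gap.*

*Proof.* Combine (1) with Theorem 1(ii). Use Cauchy–Schwarz for the first bound and $\Delta\le\Delta^2/\Delta_{\min}$ for the second. ∎

**Corollary 2.** *For induced width $w$, run MAPE without pruning. The greedy policy of a uniformly random episode has expected loss at most $\sqrt{H\Psi/T}$. Moreover, for fixed $k$ and $w$ there is an efficient learner with $R_T\le3(H\Psi)^{1/3}T^{2/3}$.*

*Proof.* The first claim follows from Theorem 1(i) by Cauchy–Schwarz. For the second, run MAPE for $\min\{T,\lceil(H\Psi)^{1/3}T^{2/3}\rceil\}$ episodes and then commit to such a policy. ∎

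Closedness was used only to obtain (5) for pruned menus. Exhaustive search gives (5) with $\kappa=1$ for every menu. With unlimited computation, the regret on every graph of bounded width is therefore at most $\operatorname{poly}(m,S,H,\log T)\,192^{H/2}\sqrt T$. The obstacles in the next section are thus computational.

## 6. Hard Instances

We now construct MMDPs on which low regret would decide satisfiability. We describe a common template, then an instance without edges and an instance on a chain. Asymptotics refer to the size $n$ of a 3-CNF formula.

Both instances start from a *projection game*. This is a bipartite multigraph with an alphabet $\mathcal Y$ and a map $p_e:\mathcal Y\to\mathcal Y$ for each edge $e=(u,v)$. A labeling $\lambda$ satisfies $e$ if $p_e(\lambda_u)=\lambda_v$. The *value* is the largest fraction of edges that a labeling can satisfy. Random vertices are drawn as endpoints of uniformly random edges.

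We use two published results.

- **Moshkovitz & Raz (2010).** For $\delta=\delta(n)>0$, 3-SAT reduces to distinguishing value $1$ from value at most $\delta$, in games with $n^{1+o(1)}\operatorname{poly}(1/\delta)$ edges and $\log|\mathcal Y|\le\operatorname{poly}(1/\delta)$.
- **Dinur & Steurer (2014, Corollary 1.3).** If a projection game has value at most $\delta$, its $r$-fold parallel repetition has value at most $(4\delta)^{r/4}$.

Following Dinur and Steurer, take $1/\delta$ to be a small power of $\log n$ and $r$ a large constant. For any fixed $\gamma\in(0,1/2)$ and $D>0$, this produces in polynomial time a game with

$$\log|\mathcal Y|\le(\log n)^\gamma,\qquad \text{value}\ \begin{cases}=1&\text{if the formula is satisfiable,}\\ \le(\log n)^{-D}&\text{otherwise.}\end{cases}\tag{12}$$

These results allow partial maps. To make them total, replace each edge by $J$ copies and send undefined inputs of copy $j$ to a new label $\bot_j$. This adds at most $1/J$ to the value, so a polylogarithmic $J$ suffices.

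By padding, $\mathcal Y$ is a vector space over $\mathbb F_2$, with characters $\chi_x(y)=(-1)^{x\cdot y}$. By taking disjoint copies, each side has at least $n$ vertices.

### 6.1. A Template

**Definition 5.** *An encoding with integer gain $\alpha\ge4$ is a randomized polynomial-time map from formulas to the following objects:*

- *a graph on $m\ge n$ agents with two actions each;*
- *a factorized function $\operatorname{pen}$ with values in $\{0\}\cup[\frac1{4m},\frac14]$, whose zeros are called valid actions;*
- *a set $\mathcal T$ of tests, and a polynomial-time computable vector $\omega(\mathbf a)\in\mathbb Q^{\mathcal T}$ for each valid $\mathbf a$.*

*A valid action is light if $\|\omega(\mathbf a)\|_1\le1/\alpha$, and heavy otherwise. We require two properties.*

1. *If the formula is unsatisfiable, then with probability $1-o(1)$ no action is heavy.*
2. *If it is satisfiable, there are $\sigma\in\{\pm1\}^{\mathcal T}$ and a sum $F$ of single-agent functions with $|F|\le m$. On valid actions, $F(\mathbf a)=\omega(\mathbf a)\cdot\sigma$, and $F$ has maximum $1$ and minimum $-1$.*

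Add a test $\mathbf 1$ with $\sigma(\mathbf 1)=1$. For each test $\ell$, add its negation, with $\sigma(-\ell)=-\sigma(\ell)$.

For a light action $\mathbf a$, let $\mu_{\mathbf a}$ put mass $\alpha|\omega_\ell(\mathbf a)|$ on $\operatorname{sign}(\omega_\ell(\mathbf a))\,\ell$ for each $\ell\in\mathcal T$. Split the remaining mass equally between $\mathbf 1$ and $-\mathbf 1$. This distribution can be sampled without knowing $\sigma$, and

$$\mathbb E_{\ell\sim\mu_{\mathbf a}}\sigma(\ell)=\alpha F(\mathbf a).\tag{13}$$

For a satisfiable formula we now define an MMDP. Its states are the ordered pairs of tests, together with absorbing states *win* and *lose*. We add copies of *lose* so that $S\ge m$. The start state is $(\mathbf 1,\mathbf 1)$. The only reward is $1$, for being in *win* at stage $H$.

Fix $H\ge2$ and $\varepsilon\le1/(16m^2)$. For $1\le h\le H-1$, set
$$\varepsilon_h=\varepsilon(2/\alpha)^{h-1},\qquad b_h=\frac12+\frac12\sum_{h'=h+1}^{H-1}\varepsilon_{h'},$$
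$$q_h((\ell,\ell'),\mathbf a)=b_h-\operatorname{pen}(\mathbf a)+\varepsilon_h\frac{\sigma(\ell)+\sigma(\ell')}2F(\mathbf a).$$
Then $b_h-\operatorname{pen}(\mathbf a)\in[\frac14,\frac34]$ and $q_h\in[0,1]$. The transitions from a pair are as follows.

- If $h<H-1$ and $\mathbf a$ is light, keep one of the two tests uniformly at random and pair it with an independent draw from $\mu_{\mathbf a}$.
- Otherwise, move to *win* with probability $q_h$ and to *lose* with the remaining probability.

**Lemma 4.** *On pair states, $Q_h^*=q_h$ for $h\le H-1$. In particular, the MMDP is factorized.*

*Proof.* Invalid actions have $q_h\le b_h-1/(8m)$. On valid actions $F$ has extremes $\pm1$, so
$$\max_{\mathbf a}q_h=b_h+\varepsilon_h\left|\frac{\sigma(\ell)+\sigma(\ell')}2\right|=b_h+\varepsilon_h\frac{1+\sigma(\ell)\sigma(\ell')}2.$$
The claim holds by definition for transitions of the second kind. For the first kind, backward induction and (13) give
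$$Q_h^*=b_{h+1}+\frac{\varepsilon_{h+1}}2+\frac{\varepsilon_{h+1}}2\cdot\frac{\sigma(\ell)+\sigma(\ell')}2\cdot\alpha F(\mathbf a)=q_h.$$
At all other stages and states, $Q^*$ does not depend on the action. ∎

**Lemma 5.** *Let $H$, $T$ and $1/\varepsilon$ be efficiently computable and polynomial in $n$. Suppose an efficient learner has regret at most $R$ on these MMDPs, where*

1. *$T\varepsilon_{H-1}^2=o(1)$;*
2. *$R=o(\varepsilon T)$;*
3. *either all actions are valid, or $m^3\varepsilon^2R=o(1)$.*

*Then NP = RP.*

*Proof.* Given a formula, run the learner in a simulation that replaces each winning probability $q_h$ by $b_h-\operatorname{pen}(\mathbf a)$. This needs neither $\sigma$ nor $F$. Accept as soon as the learner plays a heavy action. Reject if it finishes, or exceeds $n$ times its expected time bound. An unsatisfiable formula is accepted with probability $o(1)$.

Suppose the formula is satisfiable, and consider the true MMDP. At the start state, every action that is not heavy has gap at least $\varepsilon/2$. By (1), the probability of never playing a heavy action is at most $2R/(\varepsilon T)=o(1)$. The time limit is exceeded with probability at most $1/n$.

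Compare the true and simulated histories up to the first heavy action. They differ only in the winning probabilities. For $q^0\in[\frac14,\frac34]$,
$$\operatorname{KL}(\operatorname{Ber}(q)\,\|\,\operatorname{Ber}(q^0))\le6(q-q^0)^2.$$
For light actions at stage $H-1$ the difference is at most $\varepsilon_{H-1}$, and this case occurs at most $T$ times. For invalid actions at pair states it is at most $m\varepsilon$. Each such action has gap at least $1/(8m)$, so their expected number in the true MMDP is at most $8mR$.

By the chain rule, the divergence of the true history from the simulated one is at most
$$6T\varepsilon_{H-1}^2+48m^3\varepsilon^2R,$$
where the second term is absent if all actions are valid. This is $o(1)$. By Pinsker's inequality the simulation accepts with probability $1-o(1)$. Hence NP $\subseteq$ BPP, which implies NP = RP. ∎

### 6.2. A Graph without Edges

**Lemma 6.** *For each $\gamma\in(0,1/2)$ there is an encoding with no edges, no invalid actions and gain $\lfloor(\log n)^{1/2-\gamma}\rfloor$.*

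*Proof.* Take (12) with $D=1$. Create an agent $(v,x)$ for each right vertex $v$ and each $x\in\mathcal Y$. Its action is $a(v,x)\in\{\pm1\}$. Let $r=\lceil\log n\rceil$.

A *check* $I$ consists of a random left vertex $u$, independent random edges $e_j=(u,v_j)$ at $u$, and independent uniform points $x_j\in\mathcal Y$, for $j=1,\dots,r$. It reads $\mathbf a_I=(a(v_j,x_j))_{j\le r}$. For $\mathbf b\in\{\pm1\}^r$, define the integer
$$A_I(\mathbf b)=\max_{\lambda\in\mathcal Y}\Big|\sum_{j=1}^rb_j\chi_{x_j}(p_{e_j}(\lambda))\Big|.$$

Draw $mr$ independent checks. The tests are the triples $(I,\mathbf b,l)$ with integer $-r<l\le r$, so there are polynomially many. Let $\omega(\mathbf a)$ equal $1/(2mr^2)$ on the triples $(I,\mathbf a_I,l)$ with $-A_I(\mathbf a_I)<l\le A_I(\mathbf a_I)$, and zero elsewhere. Then $\|\omega(\mathbf a)\|_1$ is the average of $A_I(\mathbf a_I)/r$ over the checks.

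Suppose $\lambda^*$ satisfies every edge. Set
$$a^*(v,x)=\chi_x(\lambda_v^*),\qquad F(\mathbf a)=\frac1{mr^2}\sum_I\mathbf a_I\cdot\mathbf a_I^*.$$
This function is linear and takes its extremes $\pm1$ at $\pm\mathbf a^*$. Let $\sigma(I,\mathbf b,l)=1$ if $\mathbf b\cdot\mathbf a_I^*\ge l$, and $-1$ otherwise. The label $\lambda_u^*$ shows that $|\mathbf b\cdot\mathbf a_I^*|\le A_I(\mathbf b)$. The signs over $-A_I(\mathbf b)<l\le A_I(\mathbf b)$ therefore sum to $2\,\mathbf b\cdot\mathbf a_I^*$. Thus $F=\omega\cdot\sigma$.

Now suppose the value is at most $1/\log n$, and fix $\mathbf a$. Let $\hat a_v(y)=\mathbb E_x\,a(v,x)\chi_x(y)$, so that $\sum_y\hat a_v(y)^2=1$. Given $u$ and $\lambda$, the terms in $A_I(\mathbf a_I)$ are i.i.d. signs with mean
$$\psi_u(\lambda)=\mathbb E_{e=(u,v)\mid u}\,\hat a_v(p_e(\lambda)).$$
Label each $u$ with a maximizer $\lambda_u$ of $|\psi_u|$, and label each $v$ with $y$ with probability $\hat a_v(y)^2$. By Jensen's inequality,
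$$\big(\mathbb E_u|\psi_u(\lambda_u)|\big)^2\le\mathbb E_e\,\hat a_v(p_e(\lambda_u))^2\le1/\log n.$$
The sub-Gaussian maximal inequality now gives
$$\mathbb E_I\,A_I(\mathbf a_I)/r\le(\log n)^{-1/2}+\sqrt{2\log(2|\mathcal Y|)/r}.$$
By Hoeffding's inequality, $\|\omega(\mathbf a)\|_1$ exceeds its mean by $r^{-1/2}$ with probability at most $e^{-2m}$. Take a union bound over the $2^m$ actions. With probability $1-o(1)$, all of them have $\|\omega(\mathbf a)\|_1=O((\log n)^{(\gamma-1)/2})$, which is below $1/\alpha$ for large $n$. ∎

### 6.3. A Chain

On a chain, penalties can make many binary agents act as one agent with many actions. This allows a much larger gain.

**Lemma 7.** *For each $D>0$ there is an encoding on a chain with gain $\lfloor(\log n)^{D/2}\rfloor$.*

*Proof.* Take (12). Give each left vertex $u$ a block of $2|\mathcal Y|-1$ consecutive agents with actions in $\{0,1\}$. Let $\operatorname{pen}$ be $1/(4m)$ times the number of adjacent pairs $01$ inside blocks.

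A valid block is a run of ones followed by a run of zeros. Identify its $2|\mathcal Y|$ patterns with pairs $(\lambda_u,\varsigma_u)\in\mathcal Y\times\{\pm1\}$. For a valid action and a right vertex $v$, let
$$g_v(y)=\mathbb E_{e=(u,v)\mid v}\big[\varsigma_u\,\mathbb I\{p_e(\lambda_u)=y\}\big],\qquad\hat g_v(x)=\mathbb E_y\,g_v(y)\chi_x(y).$$
The tests are the pairs $(v,x)$, with $\omega_{v,x}=\Pr(v)\,\hat g_v(x)$.

If $\lambda^*$ satisfies every edge, put $\sigma(v,x)=\chi_x(\lambda_v^*)$. Fourier inversion gives
$$\omega\cdot\sigma=\mathbb E_e\big[\varsigma_u\,\mathbb I\{p_e(\lambda_u)=\lambda_v^*\}\big].$$
This has extremes $\pm1$. It is also an average over $u$ of functions $\varphi_u$, bounded by $1$, of the number of ones in block $u$. On valid patterns, $\varphi_u$ agrees with
$$\varphi_u(0)+\sum_l a_{u,l}\big(\varphi_u(l)-\varphi_u(l-1)\big).$$
Averaging these expressions defines a sum $F$ of single-agent functions with $|F|\le4|\mathcal Y|\le m$.

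For any valid action, $\sum_y|g_v(y)|\le1$. By Cauchy–Schwarz and Parseval's identity,
$$\sum_x|\hat g_v(x)|\le\Big(\sum_yg_v(y)^2\Big)^{1/2}\le\Big(\max_y|g_v(y)|\Big)^{1/2}.$$
Labeling each $v$ with a maximizer of $|g_v|$ satisfies at least a fraction $\mathbb E_v\max_y|g_v(y)|$ of the edges. By Jensen's inequality, $\|\omega\|_1$ is at most the square root of the value. So for an unsatisfiable formula no action is heavy. ∎

### 6.4. Results

**Theorem 2.** *Assume NP $\ne$ RP. Fix $c>0$, $\eta\in(0,1)$ and $\nu\in(0,1/2]$, and let each agent have two actions.*

*(a) On MMDPs factorized over graphs without edges, no efficient learner guarantees*
$$R_T\le(mSH\log T)^c\,(\log S)^{(1-\eta)\nu H}\,T^{1-\nu}.$$

*(b) On MMDPs factorized over chains with $H\le\log S/\log\log S$, no efficient learner guarantees*
$$R_T\le(mSH\log T)^c\,T^{2/3-\eta}.$$

*Proof.* We check the conditions of Lemma 5, with $R$ equal to the claimed bound. In both encodings $n\le m\le S\le n^{O(1)}$, and $S$ does not depend on $H$.

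(a) Use Lemma 6 with $\gamma=\eta/8$. For large $n$, this gives $(\alpha/2)^2\ge(\log S)^{1-\eta/2}$. For a constant $L$, take
$$H=\left\lceil \frac{L\log n}{\log\log n}\right\rceil,\qquad\varepsilon=\frac1{16m^2},\qquad T=\big\lceil(\alpha/2)^{2(H-2)}\big\rceil.$$
Then $T$ is polynomial in $n$, all actions are valid, and $T\varepsilon_{H-1}^2\le2\varepsilon^2=o(1)$. Moreover,
$$\frac R{\varepsilon T}\le16m^2(mSH\log T)^c(\log S)^{\nu(2-\eta H/2)}\le n^{c'-L\eta\nu/2}$$
for large $n$, with $c'$ independent of $L$. For large $L$ this is $o(1)$.

(b) Choose an integer $L\ge3$ with $3L\eta>4c+3$. Use Lemma 7 with $D=2L+2$, so that $\alpha/2\ge(\log S)^L$ for large $n$. Take
$$H=\left\lfloor\frac{\log S}{\log\log S}\right\rfloor,\qquad\varepsilon=S^{-L},\qquad T=S^{3L}.$$
Then $(\alpha/2)^{2(H-2)}\ge S^{2L}(\log S)^{-6L}$, so
$$T\varepsilon_{H-1}^2\le S^{-L}(\log S)^{6L}=o(1).$$
Also $R\le S^{4c+2L-3L\eta}$ for large $n$. Hence $R/(\varepsilon T)$ and $m^3\varepsilon^2R$ are both at most $S^{4c+3-3L\eta}=o(1)$. ∎

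Part (a) with $\nu=1/2$ and $\nu=1/3$ matches the dependence on $H$ in the worst-case regret bounds of Corollaries 1 and 2. Part (b) yields a classification of graph classes.

**Corollary 3.** *Assume NP $\ne$ RP and fix $k\ge2$. Take a class of graphs of bounded induced width that is closed under subgraphs and contains a graph with at least one agent. Consider MMDPs factorized over these graphs with $H\le\log S/\log\log S$. The infimum of the exponents $p$ for which an efficient learner has regret $\operatorname{poly}(m,S)\,T^p$ is $1/2$ if simple paths in the class have bounded length, and $2/3$ otherwise.*

*Proof.* In this range $(C\log S)^H\le S^{1+\log C}$, so Corollaries 1 and 2 give the upper bounds. Two-armed bandits already force regret $\Omega(\sqrt T)$ (Auer et al., 2002). A class with unbounded paths contains every chain, so Theorem 2(b) applies to it. ∎

## 7. Conclusion

We studied tabular multi-agent MDPs with boundedly many actions per agent, in which only $Q^*$ is assumed to factorize over a graph of bounded width. A polynomial-time learner needs a factor $O(\log S)$ more episodes for each additional stage, however large the team is. Unless NP = RP, no smaller power of $\log S$ suffices. Under the same assumption, for horizons up to $\log S/\log\log S$, long paths in the graph raise the best regret exponent from $1/2$ to $2/3$.

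The results have limits. The polynomial factors and the constant $C$ are large, and we have not evaluated MAPE empirically. The lower bound for chains uses a horizon that grows with $S$, so it does not show that $T^{2/3}$ is necessary at a fixed horizon. Finally, the upper bounds enumerate the states and do not cover exponentially large factored state spaces.
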